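# A short proof of differential and sensitivity properties for weak vector variational inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sun, Chai, Guo and Zeng computed the contingent derivative of $G(x)=\langle F(x),x-K\rangle$, where $K$ is a compact subset of a normed space and $F$ is Hadamard directionally differentiable. We prove their formula by one chain of three set equalities, with no separate converse and no continuity assumption on $F$. Under their additional derivability assumption on $K$, the same calculation gives short proofs of their adjacent derivative formula and of their sensitivity theorem for the gap function.

*Keywords:* Contingent derivative, Cluster set, Gap function, Weak vector variational inequality

*2010 MSC:* 49K40, 90C29, 90C31.

## 1. Introduction

Vector variational inequalities go back to Giannessi [6]. Chen, Goh and Yang [3] attached set-valued gap functions to them. In the weak case, the gap function consists of the weak maximal points of $G(x)=\langle F(x),x-K\rangle$, so its sensitivity analysis begins with differentiating $G$.

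Under a coerciveness condition, Li, Yan and Chen [7] computed the contingent derivative of $G$. Working with Minty inequalities, Meng and Li [9] introduced the $\Phi$-contingent cone, which makes coerciveness unnecessary. Li and Zhai [8] and Zhu, Li and Teo [14] developed this approach further, and Mirzaee and Soleimani-Damaneh [10] studied gap functions of vector equilibrium problems through Hadamard differentials. For compact $K$ and continuous, Hadamard directionally differentiable $F$, Sun, Chai, Guo and Zeng obtained the derivative formula in arbitrary real normed spaces [12, Theorem 3.2]. They deduced a sensitivity theorem under a derivability assumption [12, Theorem 4.2].

Our aim is to simplify the proofs of these two theorems without adding any hypothesis. Like [12], we use compactness and the product rule, but we apply the product rule at every point of $K$. At each point it shows that the cluster sets of two difference quotients are translates of each other. This is already an equality of sets, and the union over $K$ is the formula. The model for this step is the rule for differentiating the sum of a set-valued map and a differentiable function (see [1, Chapter 5]). Localizing over a compact index set is familiar from Danskin's theorem [4]. The proofs in [12] are the simplest we know, and our comparisons refer to them; we have not examined the full texts of [7, 8, 9, 10, 14].

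Section 2 fixes the definitions. Section 3 proves the derivative formulas, and Section 4 proves the sensitivity theorem. The proofs use nothing beyond the definitions.

## 2. Preliminaries

Let $X$ and $Y$ be real normed spaces, and let $C\subseteq Y$ be a nontrivial closed convex cone with nonempty interior. The space $L(X,Y)$ of bounded linear operators carries the operator norm. We write $\langle A,x\rangle$ for $Ax$; this pairing is bilinear and jointly continuous. The notation $t_n\downarrow0$ means that $t_n>0$ and $t_n\to0$.

**Definition 2.1.** [1] The set of weak maximal points of $S\subseteq Y$ is
$$\operatorname{WMax}(S,\operatorname{int}C):=\{y\in S\mid y'-y\notin\operatorname{int}C\ \text{ for all }y'\in S\}.$$

**Definition 2.2.** [2] A map $f$ from $X$ to a normed space is Hadamard directionally differentiable at $\hat x$ in the direction $u$ if the following limit exists:
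$$d_Hf(\hat x,u):=\lim_{t\downarrow0,\ v\to u}\frac{f(\hat x+tv)-f(\hat x)}{t}.$$

**Definition 2.3.** [1, 11] Let $M:X\rightrightarrows Y$, $\hat y\in M(\hat x)$ and $u\in X$. Consider the relation
$$\hat y+t_ny_n\in M(\hat x+t_nu_n)\quad\text{for all large }n.\tag{2.1}$$

- (i) The contingent derivative $DM(\hat x,\hat y)(u)$ consists of those $y$ for which (2.1) holds with some $t_n\downarrow0$, $u_n\to u$ and $y_n\to y$.
- (ii) The adjacent derivative $D^bM(\hat x,\hat y)(u)$ consists of those $y$ such that, for every $t_n\downarrow0$, (2.1) holds with some $u_n\to u$ and $y_n\to y$.
- (iii) The lower Dini derivative $D^lM(\hat x,\hat y)(u)$ consists of those $y$ such that, for every $t_n\downarrow0$ and every $u_n\to u$, (2.1) holds with some $y_n\to y$.

Each of these three sets contains the next.

**Definition 2.4.** [9] Let $\Phi:X\to Y$ and $\bar x\in K\subseteq X$. Consider the relations
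$$z_n\in K,\qquad z_n\to\bar x,\qquad \frac{\Phi(z_n)-\Phi(\bar x)}{t_n}\to w.\tag{2.2}$$

- (i) The $\Phi$-contingent cone $T_\Phi(K,\bar x)$ consists of those $w$ for which (2.2) holds with some $t_n\downarrow0$ and some $\{z_n\}$.
- (ii) The $\Phi$-adjacent cone $T^b_\Phi(K,\bar x)$ consists of those $w$ such that, for every $t_n\downarrow0$, (2.2) holds with some $\{z_n\}$.
- (iii) $K$ is $\Phi$-derivable on a subset of $K$ if the two cones agree at each point of that subset.

When $\Phi$ is the identity of $X$, the cone in (i) is the usual contingent cone $T(K,\bar x)$.

**Remark 2.5.** We correct two misprints in [12]. Definition 2.6 there takes the sequence in (2.2) in $X$, whereas the proofs take it in $K$. Also, the map $F$ below is printed as $Y$-valued, although its values act as operators from $X$ to $Y$.

## 3. Differential Properties of the Set-Valued Map $G$

From now on, $K\subseteq X$ is nonempty and compact, $F:X\to L(X,Y)$ is any map, and
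$$G(x):=\{\langle F(x),x-z\rangle\mid z\in K\}.$$
Fix $\hat x,u\in X$ and $\hat y\in G(\hat x)$, and put
$$\hat F(z):=\langle F(\hat x),\hat x-z\rangle,\qquad \Omega(\hat x,\hat y):=\{z\in K\mid \hat F(z)=\hat y\}.$$
For $(t,v,z)\in(0,\infty)\times X\times K$, define the difference quotients
$$p(t,v,z):=\frac{\hat F(z)-\hat y}{t},\qquad q(t,v,z):=\frac{\langle F(\hat x+tv),\hat x+tv-z\rangle-\hat y}{t}.$$
By the definition of $G$,
$$\hat y+ty\in G(\hat x+tv)\iff y=q(t,v,z)\ \text{ for some }z\in K.\tag{3.1}$$

The only calculation we need is the product rule.

**Lemma 3.1.** *Suppose that $d_HF(\hat x,u)$ exists, and let $\bar x\in K$. As $(t,v,z)\to(0,u,\bar x)$, the difference $q-p$ tends to*
$$a(\bar x):=\langle F(\hat x),u\rangle+\langle d_HF(\hat x,u),\hat x-\bar x\rangle.$$

*Proof.* By bilinearity,
$$(q-p)(t,v,z)=\langle F(\hat x),v\rangle+\Big\langle\frac{F(\hat x+tv)-F(\hat x)}{t},\ \hat x+tv-z\Big\rangle,$$
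and the pairing is continuous. □

We can now prove the main theorem.

**Theorem 3.2.** *Let $\hat y\in G(\hat x)$, and let $F$ be Hadamard directionally differentiable at $\hat x$ in the direction $u$. Then*
$$DG(\hat x,\hat y)(u)=\langle F(\hat x),u\rangle+\bigcup_{\bar x\in\Omega(\hat x,\hat y)}\Big(\langle d_HF(\hat x,u),\hat x-\bar x\rangle+T_{\hat F}(K,\bar x)\Big).\tag{3.2}$$

*Proof.* For $f=p,q$ and $\bar x\in K$, let $\Lambda(f,\bar x)$ be the cluster set of $f$ at $(0,u,\bar x)$, that is, the set of limits of convergent sequences $f(t_n,u_n,z_n)$ with $(t_n,u_n,z_n)\to(0,u,\bar x)$. Then
$$DG(\hat x,\hat y)(u)=\bigcup_{\bar x\in K}\Lambda(q,\bar x)=\bigcup_{\bar x\in K}\big(a(\bar x)+\Lambda(p,\bar x)\big)=\bigcup_{\bar x\in\Omega(\hat x,\hat y)}\big(a(\bar x)+T_{\hat F}(K,\bar x)\big).$$
The first equality follows from (3.1), since every sequence in $K$ has a subsequence converging in $K$. The second is Lemma 3.1. For the third, if $\hat F(\bar x)=\hat y$, then $\Lambda(p,\bar x)=T_{\hat F}(K,\bar x)$ by definition. Otherwise $\|p\|\to\infty$ as $(t,v,z)\to(0,u,\bar x)$, so $\Lambda(p,\bar x)$ is empty. □

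**Remark 3.3.** Theorem 3.2 contains [12, Theorem 3.2], where $F$ is assumed continuous and Hadamard directionally differentiable at $\hat x$ in every direction of $\operatorname{dom}DG(\hat x,\hat y)$. The proof in [12] has two halves. The first extracts a limit point, uses the continuity of $F$ to place it in $\Omega(\hat x,\hat y)$, and passes to the limit. The second constructs a sequence $\{y_n\}$ and verifies the reverse inclusion. Here the second half is unnecessary, because translating a cluster set is reversible. The continuity argument is also unnecessary, because points outside $\Omega(\hat x,\hat y)$ contribute the empty set.

The coercive case [12, Corollary 3.4], which rests there on a lemma from [8], can also be checked directly.

**Corollary 3.4.** *In Theorem 3.2, suppose also that $X$ is finite dimensional and that $\|\langle F(\hat x),z\rangle\|\to\infty$ as $\|z\|\to\infty$. Then (3.2) holds with*
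$$T_{\hat F}(K,\bar x)=\{-\langle F(\hat x),h\rangle\mid h\in T(K,\bar x)\}.$$

*Proof.* For $\Phi=\hat F$, the quotient in (2.2) equals $-\langle F(\hat x),h_n\rangle$, where $h_n=(z_n-\bar x)/t_n$. If $h_n\to h$, it tends to $-\langle F(\hat x),h\rangle$, which gives "$\supseteq$". If the quotient converges, coerciveness makes $\{h_n\}$ bounded. A subsequence then converges to a point of $T(K,\bar x)$, which gives "$\subseteq$". □

The next example shows that compactness, used only in the first equality of the proof of Theorem 3.2, cannot be weakened to closedness and boundedness.

**Example 3.5.** Let $X=\ell^2$, $Y=\mathbb R$ and $K=\{0,e_1,e_2,\dots\}$. Let $F$ be constant, with $\langle F(x),z\rangle=-\sum_n z^{(n)}/n$, where $z^{(n)}$ is the $n$-th coordinate of $z$. Take $\hat x=u=0$ and $\hat y=0$. Then $\Omega(0,0)=\{0\}$ and $0$ is isolated in $K$, so the right side of (3.2) is $\{0\}$. However, $1/n\in G(0)$ for all $n$, so $1\in DG(0,0)(0)$.

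Lemma 3.1 also gives [12, Theorem 3.6 and Proposition 3.7] together.

**Theorem 3.6.** *In Theorem 3.2, suppose also that $K$ is $\hat F$-derivable on $\Omega(\hat x,\hat y)$. Then*
$$D^lG(\hat x,\hat y)(u)=D^bG(\hat x,\hat y)(u)=DG(\hat x,\hat y)(u)=\bigcup_{\bar x\in\Omega(\hat x,\hat y)}\big(a(\bar x)+T^b_{\hat F}(K,\bar x)\big).$$

*Proof.* The last equality is Theorem 3.2. It remains to show that $a(\bar x)+w\in D^lG(\hat x,\hat y)(u)$ whenever $\bar x\in\Omega(\hat x,\hat y)$ and $w\in T^b_{\hat F}(K,\bar x)$. Given $t_n\downarrow0$ and $u_n\to u$, choose $z_n\to\bar x$ in $K$ with $p(t_n,u_n,z_n)\to w$. Then $y_n:=q(t_n,u_n,z_n)\to a(\bar x)+w$ by Lemma 3.1, and $\hat y+t_ny_n\in G(\hat x+t_nu_n)$ by (3.1). □

## 4. Sensitivity Properties of the Gap Function

The weak vector variational inequality (WVVI) asks for a point $x^*\in K$ with
$$\langle F(x^*),x^*-z\rangle\notin\operatorname{int}C\quad\text{for all }z\in K.$$

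**Definition 4.1.** [3] The gap function of (WVVI) is $W(x):=\operatorname{WMax}(G(x),\operatorname{int}C)$.

For $x\in K$ we have $0\in G(x)$. Hence $W(x)$ misses $-\operatorname{int}C$, and $0\in W(x)$ exactly when $x$ solves (WVVI).

**Theorem 4.2.** *Let $\hat y\in W(\hat x)$, let $F$ be Hadamard directionally differentiable at $\hat x$ in the direction $u$, and let $K$ be $\hat F$-derivable on $\Omega(\hat x,\hat y)$. Then*
$$DW(\hat x,\hat y)(u)\subseteq\operatorname{WMax}\big(DG(\hat x,\hat y)(u),\operatorname{int}C\big).$$

*Proof.* Let $\hat y+t_ny_n\in W(\hat x+t_nu_n)$ with $t_n\downarrow0$, $u_n\to u$ and $y_n\to y$. Since $W(x)\subseteq G(x)$ for all $x$, we have $y\in DG(\hat x,\hat y)(u)$. Take any $y'\in DG(\hat x,\hat y)(u)$. By Theorem 3.6, there are $y_n'\to y'$ with $\hat y+t_ny'_n\in G(\hat x+t_nu_n)$ for the same $t_n$ and $u_n$. Weak maximality of $\hat y+t_ny_n$ gives $y_n'-y_n\notin\operatorname{int}C$. Since $\operatorname{int}C$ is open, $y'-y\notin\operatorname{int}C$. □

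**Remark 4.3.** Theorem 4.2 contains [12, Theorem 4.2]. The proof in [12] uses the adjacent derivative, which produces competing points in the wrong sets $G(\hat x+t_nu_n')$. A second compactness argument and two correction terms are then needed to move them into $G(\hat x+t_nu_n)$. Lemma 3.1 holds along every sequence $u_n\to u$, so our competing points lie in the right sets from the start.

The equality $D^lG=DG$ is Penot's semi-differentiability [11]; see also [5, Definition 3.4 and Proposition 3.6]. The passage from this property to Theorem 4.2 is a standard argument in the sensitivity theory of vector optimization begun by Tanino [13].

Substituting (3.2) into Theorem 4.2 recovers [12, Corollary 4.4].

**Corollary 4.4.** *Under the hypotheses of Theorem 4.2,*
$$DW(\hat x,\hat y)(u)\subseteq\operatorname{WMax}\Big(\langle F(\hat x),u\rangle+\bigcup_{\bar x\in\Omega(\hat x,\hat y)}\big(\langle d_HF(\hat x,u),\hat x-\bar x\rangle+T_{\hat F}(K,\bar x)\big),\ \operatorname{int}C\Big).$$
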